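\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\op}[1]{\textnormal{\textsc{#1}}}

\title{Grid Slime Trail is PSPACE-Complete\\ with One Goal per Player}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Slime Trail, two players take turns moving one token, which may never revisit a cell and must always keep some goal within reach. The owner of the goal it finally enters wins. Pham and Ferland (2026) proved the game PSPACE-complete on square grids, using positions with an unbounded number of goals. We prove that it is PSPACE-complete when each player has exactly one goal and the two goals occupy opposite corners of a partly slimed $n\times n$ board. This holds for four-directional, hexagonal and eight-directional movement. It settles the one-goal problem of Ferland and Burke (2017) and the hexagonal-grid problem of Pham and Ferland. For eight-directional movement, hardness holds even for positions that arise by legal play from the empty board.
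\end{abstract}

\section{Introduction}

Slime Trail is a board game for two players, invented by Bill Taylor in 1992 and widely played in Portuguese school competitions \cite{ferland2017,pham2026}. The players share a token. Every cell that the token leaves is covered in slime and cannot be used again, and each player tries to lead the token to a goal of their own color. The competition board has just two goals, in opposite corners.

Ferland and Burke \cite{ferland2017} proved the game PSPACE-complete on planar graphs. Pham and Ferland \cite{pham2026} carried that reduction to the square grid, with four or eight directions of movement. Both reductions place goals throughout their gadgets, so that a player who leaves the intended route can be punished nearby. The number of goals therefore grows with the input formula. Both papers ask what happens when each player has only one goal, and the second also asks about hexagonal grids.

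The obstacle is planarity. To merge the goals of one color, one would connect them all to a common cell. The connecting corridors must then cross the rest of the construction. Each crossing offers the players new moves, and the slime may cut a corridor before it is needed.

\subsection{Variants Studied in This Paper}

We use the rules of \cite{ferland2017,pham2026}, including the requirement that a goal remain reachable after every move. We consider three boards: the \emph{cardinal} board, with four directions of movement, the \emph{hexagonal} board, with six, and the \emph{eight-directional} board. As in \cite{pham2026}, an input position may already contain slime.

\subsection{Our Contributions}

We prove that Slime Trail is PSPACE-complete on all three boards with one goal per player, even if the goals are in opposite corners and no unslimed cell has more than three unslimed neighbors. In particular, the one-goal game is PSPACE-complete on planar bipartite graphs of maximum degree three. On the eight-directional board, the reduction also outputs a legal sequence of moves leading to the hard position from the empty board, with the token initially in the center. We make no such claim for the other two boards.

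The proof does not rely on the earlier hardness results. It has two main ingredients. The first is a seven-vertex gadget, containing no goal, in which the direction of arrival determines who chooses the exit. The second is an arrangement of the formula on two stacks, which lets every corridor to a goal run through parts of the board that the token has not yet visited.

\section{Game Rules}\label{sec:rules}

\subsection{Overview}

The players are Blue and Red, and the cells are the pairs $(x,y)$ with $0\le x,y<n$. A position specifies the slimed cells, the cell of the token, and the goals of each player. Blue moves first. We identify each player with their color and write $\overline C$ for the opponent of $C$.

\subsection{Movement}

A move takes the token to an adjacent unslimed cell and slimes the cell it came from. On the cardinal board, two cells are adjacent when their difference is $\pm(1,0)$ or $\pm(0,1)$. The hexagonal board also allows $\pm(1,-1)$, which gives the usual rhombus of hexagons. The eight-directional board allows all of these and $\pm(1,1)$.

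\subsection{Winning and Losing}

When the token enters a goal, the owner of that goal wins, whoever made the move. A player with no legal move loses.

\subsection{The Reachability Constraint}

A move is legal only if, once it has been made, a path of unslimed cells leads from the token to a goal of either color. Unless the game has ended, the first step of such a path is a legal move for the next player. Hence, if a goal is reachable initially, \emph{every play ends at a goal}. We use this fact repeatedly. It also shows that the winner is unchanged if a player is declared to have lost as soon as their own goals become unreachable.

\subsection{Rule Variants}

Some rule sheets, such as \cite{rastros}, omit the reachability constraint and let a player win by trapping the token. That is a different game from the one analyzed in \cite{ferland2017,pham2026}, and our results do not address it.

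\section{Preliminaries}

\subsection{Steering Games}

It is convenient to work first with a version of Slime Trail in which turns need not alternate.

\begin{definition}[Steering game]
A \emph{steering game} is played on a connected simple graph with three leaves: the start $s$, the blue goal $g_B$ and the red goal $g_R$. All other vertices have degree three and are called \emph{junctions}. For each junction $v$ and each edge $e$ at $v$, one player is designated as the \emph{controller of $v$ from $e$}. The token first moves along the edge at $s$. Whenever it arrives at $v$ along $e$, the controller of $v$ from $e$ makes the next move. Sliming, legality and winning are as in Section~\ref{sec:rules}.
\end{definition}

A junction is \emph{plain} if its three controllers are the same player, who is then its \emph{owner}. We call a steering game \emph{planar} if its graph is drawn in the plane without crossings and with both goals on the outer face.

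\subsection{Grid Drawings}

A \emph{visibility representation} of a graph draws the vertices as pairwise disjoint horizontal segments. Each edge is a vertical segment that joins the segments of its two ends and meets no other vertex segment. We use the following result of Rosenstiehl and Tarjan \cite{rosenstiehl1986} and Tamassia and Tollis \cite{tamassia1986}.

\begin{quote}
Given a 2-connected planar graph on $N$ vertices and an edge $uv$, one can compute in polynomial time a visibility representation with integer coordinates of size $O(N)$ in which $u$ is the unique lowest vertex and $v$ is the unique highest.
\end{quote}

\subsection{Computational Complexity Background}

\begin{definition}[QBF]
The problem QBF asks whether a sentence $Q_1x_1\cdots Q_\ell x_\ell:\phi(x_1,\dots,x_\ell)$ is true, where each $Q_i$ is $\exists$ or $\forall$ and $\phi$ is a Boolean formula.
\end{definition}

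QBF is PSPACE-complete \cite{stockmeyer1973}. We view it as a game in which the variables are set in order, the existential ones by Blue and the universal ones by Red. The sentence is true exactly when Blue can force $\phi$ to hold.

\section{Main Result}

The decision problem asks whether Blue has a winning strategy in a position that is given cell by cell.

\begin{theorem}\label{thm:main}
On each of the cardinal, hexagonal and eight-directional $n\times n$ boards, Slime Trail with the reachability constraint is PSPACE-complete, even for positions in which
\begin{enumerate}
\item[(a)] Red's only goal is $(0,0)$ and Blue's only goal is $(n-1,n-1)$, and
\item[(b)] every unslimed cell has at most three unslimed neighbors.
\end{enumerate}
On the eight-directional board one may require in addition that
\begin{enumerate}
\item[(c)] $n$ is even, and the position is reached from the slime-free board with the token at $(n/2,n/2)$ by a sequence of legal moves supplied with the input.
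\end{enumerate}
\end{theorem}

\begin{proof}
Membership is Lemma~\ref{lem:pspace}. Lemmas~\ref{lem:tape}, \ref{lem:stack}, \ref{lem:steering} and~\ref{lem:plain} reduce QBF in polynomial time to planar steering games with plain junctions. Lemmas~\ref{lem:cardinal}, \ref{lem:hex} and~\ref{lem:king} transfer these games to the three boards.
\end{proof}

\begin{lemma}\label{lem:pspace}
Slime Trail is in PSPACE on each of the three boards.
\end{lemma}

\begin{proof}
As in \cite{ferland2017}, search the game tree depth first. A play has at most $n^2$ moves, and the legality of a move is decided by a graph search.
\end{proof}

\section{The QBF Reduction}\label{sec:reduction}

\subsection{Overview of the Reduction}

As in the reductions for Geography \cite{schaefer1978,lichtenstein1980} and Slime Trail \cite{ferland2017,pham2026}, a player will record a bit by sliming one of two parallel branches. The bit is read later by trying to enter a branch. Our variable gadgets lie on a line, and the gadgets that read them lie above and below it, in the manner of planar formulas \cite{lichtenstein1982}.

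We need each branch to be read at most once, and the readings on each side of the line to be properly nested. In other words, each side must behave as a stack. This section puts QBF into that form in two phases.

\subsection{Phase 1: From Formulas to a Tape}

\begin{definition}[Tape game]
A \emph{tape game} is a fixed sequence of instructions acting on a list of bits, the \emph{tape}, which is initially empty. Each instruction acts at a specified place and is one of the following.
\begin{itemize}
\item $\op{Insert}(P)$: player $P$ inserts two adjacent bits, choosing between $1,0$ and $0,1$.
\item $\op{Or}$: two adjacent bits are replaced by their disjunction.
\item $\op{Copy}$: a bit $u$ is replaced by $u,u$.
\item $\op{Drop}$: a bit is deleted.
\item $\op{Check}$: a bit is deleted, and Red wins at once if it is $0$.
\end{itemize}
Blue wins if every check is passed.
\end{definition}

\begin{lemma}\label{lem:tape}
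From a QBF instance one can construct in polynomial time a tape game that Blue wins if and only if the instance is true.
\end{lemma}

\begin{proof}
Write $[x]$ for the adjacent pair $x,\bar x$. To \emph{guess} is to execute $\op{Insert}(\text{Blue})$. To \emph{require} $u\vee v$ for adjacent bits $u,v$, copy both and apply $\op{Or}$ and $\op{Check}$ to the two inner copies. This leaves the tape unchanged.

We build several routines. In each one, Blue can pass all checks, and every way of passing them produces the stated result.

\emph{Duplication}, $[x]\mapsto[x][x]$. Guess in the middle of the pair to obtain $x,\bar d,d,\bar x$. Require $x\vee\bar d$ and $d\vee\bar x$, which hold exactly when $d=x$.

\emph{Negation}, $[x]\mapsto[\bar x]$. Duplicate, then drop the first and last of the four bits.

\emph{Disjunction}, $[x][y]\mapsto[x\vee y]$. Negate the first pair and apply $\op{Or}$ in the middle. This gives $\bar x,z,\bar y$ with $z=x\vee y$. Two guesses give
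\[
\bar x,\ p,\ \bar p,\ z,\ \bar q,\ q,\ \bar y .
\]
Require $\bar x\vee p$, $\bar p\vee z$ and $q\vee\bar y$, and drop $\bar x$, $z$ and $\bar y$. A duplication and a negation turn the remaining $[p][\bar q]$ into $[p][p][q]$. The last four bits are $p,\bar p,q,\bar q$. Apply $\op{Or}$ and $\op{Check}$ to the middle two of them, and then to the other two. This leaves $[p]$. Together the checks say that $x\le p\le z$ and $y\le q=p$, which is equivalent to $p=q=z$. Conjunction follows by De Morgan's law.

\emph{Exchange}, $[x][y]\mapsto[y][x]$. We use the standard planar crossover for circuits \cite{goldschlager1977,mccoll1981}. With $u=\neg(x\wedge y)$, the routines above give
\[
[x][y]\mapsto[x][x][y][y]\mapsto[x][u][u][y]\mapsto[(x\wedge u)\vee(u\wedge y)]=[x\oplus y].
\]
With $z=x\oplus y$, we then obtain $[x][y]\mapsto[x][z][z][y]\mapsto[x\oplus z][z\oplus y]=[y][x]$.

The tape game begins with one $\op{Insert}$ per variable, in quantifier order, each made by the player who sets that variable. This produces $[x_1]\cdots[x_\ell]$. Polynomially many calls to the routines then compute $[\phi]$, and we check its first bit. Blue can pass all checks exactly when the chosen assignment satisfies $\phi$.
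\end{proof}

\subsection{Phase 2: From a Tape to Two Stacks}

\begin{definition}[Stack game]
A \emph{stack game} is a fixed sequence of instructions acting on an \emph{upper} and a \emph{lower} stack, both initially empty. The stacks hold \emph{sites}. Each site is blue or red, and is open or closed. There are two kinds of instruction.
\begin{itemize}
\item $\op{Choose}(P,C)$ pushes a new site of color $C$ onto each stack. Player $P$ closes one of the two, and the other is open.
\item $\op{Test}(\mathit{side},k,D)$ pops $k\ge1$ sites from the named stack, which must hold at least $k$. Its \emph{verdict} is the color of the first open site popped, or $D$ if all $k$ are closed. The test is \emph{passed} if the verdict is Blue. Otherwise Red wins at once.
\end{itemize}
Blue wins if every test is passed.
\end{definition}

\begin{lemma}\label{lem:stack}
From a tape game one can construct in polynomial time a stack game with the same winner.
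\end{lemma}

\begin{proof}
Give a site the \emph{value} $1$ if it is blue and open or red and closed, and $0$ otherwise. The two sites made by a $\op{Choose}$ have complementary values, and the chooser decides which has value $1$. Read the upper stack from bottom to top and then the lower stack from top to bottom. We call the resulting sequence of values the \emph{list}, and the boundary between the two stacks the \emph{head}.

We replace each tape instruction by a block of stack instructions. Between blocks, all sites on the stacks are blue.

\emph{Shifting the head.} Suppose the top site of one stack has color $C$ and value $u$. Execute $\op{Choose}(\text{Blue},\text{Blue})$, and then test that stack with $k=2$ and $D=\overline C$. Let $v$ be the value of the new site on the other stack. For either color $C$, the test is passed exactly when $\bar v\vee u$ holds. Thus the head moves past one entry, and this entry becomes a blue site with any value $v\le u$ that Blue chooses.

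Each block starts by shifting the head to the place of the insertion, or to just after the bits on which the instruction acts. It continues as follows.

\begin{itemize}
\item $\op{Insert}(P)$ becomes $\op{Choose}(P,\text{Blue})$.
\item $\op{Check}$ becomes $\op{Test}(\text{upper},1,\text{Red})$.
\item $\op{Drop}$ becomes $\op{Test}(\text{upper},1,\text{Blue})$, which is always passed.
\item $\op{Or}$ on $u_1,u_2$ becomes $\op{Choose}(\text{Blue},\text{Blue})$ followed by $\op{Test}(\text{upper},3,\text{Red})$. The two entries are replaced by the value $v$ of the new lower site, and the test is passed exactly when $v\le u_1\vee u_2$.
\item $\op{Copy}$ on $u$ begins with $\op{Choose}(\text{Blue},\text{Red})$ twice and then $\op{Choose}(\text{Blue},\text{Blue})$. Around the head, the list now reads
\[
u,\ \bar c,\ \bar b,\ \bar a\ \mid\ a,\ b,\ c,
\]
where the sites of $b,\bar b,c,\bar c$ are red. Execute $\op{Test}(\text{upper},3,\text{Blue})$, which is passed exactly when $a=0$ or $b=c=0$. Shift past $a$, obtaining $a'\le a$. Execute $\op{Test}(\text{upper},2,\text{Red})$, which is passed exactly when $u\vee a'$ holds. Finally shift past $b$ and $c$. Altogether $u$ has been replaced by two blue sites with values $b'\le b$ and $c'\le c$.

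Blue can pass all these tests with $a=a'=\bar u$ and $b=b'=c=c'=u$. Conversely, if $u=0$ and the tests are passed, then $a=1$, so $b'=c'=0$.
\end{itemize}

If Blue wins the tape game, then Blue wins the stack game by keeping the list equal to the tape. Suppose Red wins the tape game. Red simulates a play of it alongside the stack game, copying Blue's insertions into the simulation and making Red's own insertions by the winning strategy. All tape instructions other than insertions are monotone. So, as long as the tests are passed, the list is entrywise at most the simulated tape after every block. Eventually the simulated game checks a $0$, and the corresponding test fails.
\end{proof}

\section{Gadget Implementations}\label{sec:gadgets}

We now turn a stack game into a planar steering game, make its junctions plain, and place it on the cardinal board. Controllers that we leave unspecified play no role and may be taken to be Blue.

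\subsection{The Spine and the Wires}

The \emph{spine} runs from $s$ to the right. It contains a variable gadget for each $\op{Choose}$ and a junction $\rho$ for each $\op{Test}$, in the order of the instructions, with consecutive ones joined by single edges. Everything that concerns the upper stack is drawn above the spine. The lower side is built by the same rules, reflected.

Sites and tests are both called \emph{objects}. Each object has two outgoing edges, called its \emph{wires}. The wires and some other edges are \emph{colored}. A colored edge comes with a direction, pointing toward the goals. Colors and directions are only bookkeeping and do not restrict the token.

\subsection{Variable Gadget}

The gadget for $\op{Choose}(P,C)$ has an entry $\sigma$ and an exit $\mu$, joined by an upper and a lower branch, each of the form $\sigma\,\alpha\,\beta\,\mu$ (Figure~\ref{fig:test}). The vertices $\alpha,\beta$ of a branch form the site on that side. Each of them has a wire of color $C$ leading away from the spine. A site is closed if the token uses its branch.

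Player $P$ controls $\sigma$ from the left. Player $\overline C$ controls $\alpha$ from $\sigma$, controls $\beta$ from $\alpha$, and controls $\mu$ from either branch.

\subsection{Collector Gadget}

A \emph{collector} for a sequence of colored edges $f_1,\dots,f_r$, with $r\ge2$, is a path $h_1\cdots h_r$ in which $f_i$ ends at $h_i$. A blue wire leaves $h_1$ and a red wire leaves $h_r$. The controller of $h_i$ is the color of $f_i$ from $f_i$, Blue from $h_{i+1}$, and Red from $h_{i-1}$.

Thus, when the token enters along an edge of color $C$, player $C$ can keep control all the way to the wire of color $C$.

\subsection{Test Gadget}

While processing the instructions, we maintain on each side a left-to-right sequence of \emph{exposed} objects, whose wires are not yet attached to anything. A $\op{Choose}$ appends a site to each sequence. For $T=\op{Test}(\mathit{side},k,D)$, take the shortest suffix of that side's sequence that contains $k$ sites. The objects in this suffix, which may include earlier tests, are the \emph{children} of $T$. The suffix is then replaced by $T$. The exposed sites on a side are always the contents of its stack, in order. Hence the sites among the children of $T$, read from right to left, are the sites that $T$ pops, in the order it pops them.

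Let $w_1,\dots,w_t$ be the wires of the children from right to left, and let $c_i$ be the color of $w_i$. Each child has two consecutive wires $w_{2j-1},w_{2j}$. From the junction $\rho$ of $T$, draw a path
\[
\rho,\ q_1,\ p_1,\ q_2,\ p_2,\ \dots,\ q_t,\ p_t
\]
leftward over the children, and let $w_i$ end at $p_i$. We call this path the \emph{arch}. Beyond it, place a collector $h_1\cdots h_{t+1}$ for the edges $q_ih_i$, of color $c_i$, and the edge $p_th_{t+1}$, of color $D$. The vertices of $T$ are the $p_i$, $q_i$ and $h_i$. The wires of $T$ are the two wires of its collector.

Player $\overline{c_i}$ controls $q_i$ from its predecessor on the arch. Player $c_i$ controls $q_i$ from $p_i$, and controls $p_i$ both from $q_i$ and from $w_i$.

Note that the two wires of a site have the same color, whereas the two wires of a test have different colors.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[x=1.35cm,y=1cm,thick,
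  v/.style={circle,draw,fill=white,inner sep=0pt,minimum size=6.5mm,font=\small}]
\node[v] (sg) at (0,0) {$\sigma$};
\node[v] (al) at (1,0.8) {$\alpha$};
\node[v] (be) at (2.6,0.8) {$\beta$};
\node[v] (all) at (1,-0.8) {$\alpha$};
\node[v] (bel) at (2.6,-0.8) {$\beta$};
\node[v] (mu) at (3.6,0) {$\mu$};
\node[v] (rho) at (8.8,0) {$\rho$};
\draw (-0.7,0)--(sg)--(al)--(be)--(mu)--(4.4,0);
\draw (sg)--(all)--(bel)--(mu);
\draw[dashed] (4.4,0)--(7.8,0);
\draw (7.8,0)--(rho)--(9.5,0);
\draw[rounded corners] (4.8,0.3) rectangle (7.4,1.1);
\node[font=\small] at (6.1,0.7) {an earlier test};
\foreach \i/\x in {1/7.8,2/6,3/3.4,4/1.8}{
  \node[v] (q\i) at (\x,2.2) {$q_{\i}$};
  \node[v] (h\i) at (\x,3.5) {$h_{\i}$};}
\foreach \i/\x in {1/7,2/5.2,3/2.6,4/1}{
  \node[v] (p\i) at (\x,2.2) {$p_{\i}$};}
\node[v] (h5) at (1,3.5) {$h_5$};
\draw (rho)|-(q1);
\draw (q1)--(p1)--(q2)--(p2)--(q3)--(p3)--(q4)--(p4);
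\draw (h1)--(h2)--(h3)--(h4)--(h5);
\draw[->,blue] (7,1.1)--node[right]{$w_1$}(p1);
\draw[->,red] (5.2,1.1)--node[right]{$w_2$}(p2);
\draw[->,blue] (be)--node[right]{$w_3$}(p3);
\draw[->,blue] (al)--node[right]{$w_4$}(p4);
\draw[->,blue] (q1)--(h1);
\draw[->,red] (q2)--(h2);
\draw[->,blue] (q3)--(h3);
\draw[->,blue] (q4)--(h4);
\draw[->,red] (p4)--(h5);
\draw[->,blue] (h1)--(7.8,4.5);
\draw[->,red] (h5)--(1,4.5);
\draw[->,blue] (all)--(1,-1.7);
\draw[->,blue] (bel)--(2.6,-1.7);
\end{tikzpicture}
\caption{A variable gadget with blue sites, and an upper test with $k=1$ and $D=\text{Red}$. The children of the test are a site and an earlier test. Arrows mark the colored edges.}
\label{fig:test}
\end{figure}

After the last instruction, the spine ends in a blue edge. A \emph{final collector} curves around the right end of the drawing. It receives the remaining upper wires from left to right, then the last edge of the spine, and then the remaining lower wires from right to left. Its blue wire ends at $g_B$ and its red wire at $g_R$.

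\subsection{Correctness of the Construction}

Every colored edge $f$, of color $C$, begins a path to the goal of $C$, which we call the \emph{route} of $f$. On entering a collector, the route follows it to its wire of color $C$ and takes that wire. On reaching a vertex $p_i$ along a wire, it continues $p_i\,q_i\,h_i$. All colored edges of the route have color $C$, and $C$ controls every junction at which the route arrives. Apart from its first vertex, the route of a wire of an object $X$ uses only the proper ancestors of $X$, the final collector and a goal.

\begin{lemma}\label{lem:route}
Suppose the token is at the tail of an edge $f$ of color $C$, and the route of $f$ is unslimed. Then the move along $f$ is legal, and after it $C$ has a winning strategy.
\end{lemma}

\begin{proof}
Player $C$ makes every subsequent move and follows the route. The remainder of the route shows that each move is legal.
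\end{proof}

Say that the token is \emph{on course} if it has only moved rightward along the spine, using one branch of each variable gadget. In that case no vertex of a test or of the final collector is slimed, and every $\sigma$, $\mu$ and $\rho$ behind the token is slimed.

\begin{lemma}\label{lem:test}
Suppose the token arrives on course at the junction $\rho$ of a test $T$. Then the move to $q_1$ is legal, and after it the player named by the verdict of $T$ has a winning strategy.
\end{lemma}

\begin{proof}
While the token advances along the arch, the rest of the arch, the collector of $T$, all proper ancestors of $T$ and the final collector remain unslimed. So advancing is always legal, and by Lemma~\ref{lem:route}, player $D$ wins if the token goes on from $p_t$ to $h_{t+1}$. We examine the other ways of leaving the arch.

A move from $q_i$ to $h_i$ is made by $\overline{c_i}$, and it loses by Lemma~\ref{lem:route}.

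A move from $p_i$ backward along $w_i$ is made by $c_i$. Let $X$ be the child to which $w_i$ belongs, and let its wires be $w_{2j-1},w_{2j}$. Let $U$ consist of the vertices of $X$ and of all its descendants. The set $U$ contains no goal. Apart from the two wires of $X$, every edge leaving $U$ ends at a vertex $\sigma$, $\mu$ or $\rho$ of an earlier instruction, and these vertices are slimed.

If $i=2j$, then both $p_{2j-1}$ and $p_{2j}$ would be slimed after the move, so the move is illegal. Suppose $i=2j-1$ and the move is legal. Since play ends at a goal, the token must later leave $U$ along $w_{2j}$, whatever the players do inside $U$. The route of $w_{2j}$ continues $p_{2j}\,q_{2j}\,h_{2j}$ and is then still unslimed, so $c_{2j}$ wins. There are three cases for the move at $p_{2j-1}$.
\begin{itemize}
\item If $X$ is a test, then $c_{2j}\ne c_{2j-1}$. The move is illegal or loses.
\item If $X$ is a closed site, its vertices are slimed. The move is impossible.
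\item If $X$ is an open site, the path $\beta\,\alpha$ followed by the route of $w_{2j}$ shows that the move is legal. It is made by the player of the color of $X$, who wins.
\end{itemize}

Now let $V$ be the verdict. Player $V$ advances along the arch and enters the first open site among the children, if there is one; its color is $V$. If there is none, then $V=D$ and $V$ advances to the end. Any earlier departure by the opponent loses.
\end{proof}

We complete the construction by letting Red control each junction $\rho$ from the left.

\begin{lemma}\label{lem:steering}
From a stack game one can construct in polynomial time a planar steering game with the same winner.
\end{lemma}

\begin{proof}
We may assume that there is at least one instruction. Every object is a child of at most one test, so the graph above has size linear in the number of instructions. To draw it, keep the wires of the exposed objects as vertical rays, in their left-to-right order. Put each new piece of the spine to the right of everything drawn so far. A new arch, placed farther from the spine than all earlier vertices, terminates a suffix of the rays on its side. Its collector lies directly beyond it and emits two new rays. No crossing is created. The final collector is open to the left, so both goals are on the outer face.

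Continuing on course is always legal, since the rest of the spine and the final collector are unslimed. If the token takes the last edge of the spine, Blue wins by Lemma~\ref{lem:route}. There are three ways to go off course.
\begin{itemize}
\item In a variable gadget with sites of color $C$, player $\overline C$ takes a wire at $\alpha$ or $\beta$. This loses by Lemma~\ref{lem:route}.
\item In such a gadget, player $\overline C$ moves from $\mu$ into the unused branch. Then $\sigma$ and $\mu$ are slimed, so the token must leave along a wire of color $C$. This also loses.
\item Red enters a test. By Lemma~\ref{lem:test}, this wins if the verdict is Red and loses otherwise.
\end{itemize}

The winner of the stack game follows the winning strategy at the junctions $\sigma$, taking the branch of the site to be closed. If this player is Blue, then Blue stays on course. All verdicts are Blue, so Red loses whether or not Red goes off course. If this player is Red, then Red stays on course until the first test with verdict Red and enters it. Blue can prevent this only by going off course, which loses.
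\end{proof}

\subsection{Junction Gadget}

On a bipartite board, the player who moves from a cell is determined by the cell. We must therefore simulate arbitrary junctions by plain ones.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[thick,
  v/.style={circle,draw,fill=white,inner sep=0pt,minimum size=7mm},
  w/.style={v,fill=black!20}]
\node[v] (a) at (90:1.6) {$a$};
\node[v] (cp) at (150:1.6) {$c'$};
\node[w] (b) at (210:1.6) {$b$};
\node[v] (ap) at (270:1.6) {$a'$};
\node[w] (c) at (330:1.6) {$c$};
\node[v] (bp) at (30:1.6) {$b'$};
\node[w] (o) at (0,0) {$o$};
\draw (a)--(cp)--(b)--(ap)--(c)--(bp)--(a);
\draw (o)--(ap) (o)--(bp) (o)--(cp);
\draw[dashed] (a)--(90:2.6) (b)--(210:2.6) (c)--(330:2.6);
\end{tikzpicture}
\caption{The junction gadget. Player $P$ owns the white vertices and $Q$ owns the gray ones. The exit is chosen by $Q$ after entry at $a$, and by $P$ after entry at $b$ or $c$.}
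\label{fig:junction}
\end{figure}

\begin{lemma}\label{lem:plain}
From a planar steering game one can construct in polynomial time a planar steering game with the same winner in which every junction is plain.
\end{lemma}

\begin{proof}
Let $v$ be a junction that is not plain. One player $Q$ controls it from one edge, and the other player $P$ controls it from the other two. Replace $v$ by the cycle $a\,c'\,b\,a'\,c\,b'$ together with a vertex $o$ adjacent to $a',b',c'$ (Figure~\ref{fig:junction}). Attach $Q$'s edge at $a$ and the other two at $b$ and $c$. Let $P$ own $a,a',b',c'$, and let $Q$ own $b,c,o$. Planarity is preserved.

Before it is entered, the gadget is connected and so has the same effect on reachability as $v$. After it has been traversed, two of $a,b,c$ are slimed. What remains of it is then a dead end, which cannot legally be entered and lies on no path to a goal. Thus legality outside the gadget is unchanged, and the token can leave the gadget only along an edge that would be a legal move from $v$.

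It remains to show that the original controller can force any such legal exit. The gadget is symmetric under exchanging $b,b'$ with $c,c'$, so three cases suffice. In each case the table gives a strategy by listing all plays consistent with it.
\[
\begin{array}{c|c|c|l}
\text{Entry}&\text{Exit}&\text{Controller}&\text{Plays}\\ \hline
a&b&Q& a\,c'\,b;\quad a\,c'\,o\,b'\,c\,a'\,b;\quad a\,b'\,o\,c'\,b;\\
 & & & a\,b'\,c\,a'\,b;\quad a\,b'\,c\,a'\,o\,c'\,b\\ \hline
b&a&P& b\,c'\,a;\quad b\,a'\,o\,c'\,a;\quad b\,a'\,o\,b'\,a\\ \hline
b&c&P& b\,c'\,a\,b'\,o\,a'\,c;\quad b\,a'\,o\,b'\,c;\quad b\,a'\,o\,c'\,a\,b'\,c
\end{array}
\]
Whenever the opponent moves, every unslimed neighbor appears as a continuation. All listed moves are legal, because each play extends to the desired exit. In the first two cases the controller owns the last vertex and leaves the gadget there. In the third case $a'$ and $b'$ are slimed when the token reaches $c$, so $Q$ has to leave.

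The winner of the original game therefore wins the new one, by using the table when controlling $v$ and making arbitrary legal moves in the gadget otherwise. Repeat the replacement for every junction that is not plain.
\end{proof}

\subsection{Placement on the Cardinal Board}

From now on, $H$ is a planar steering game with plain junctions. A position \emph{realizes} $H$ if the component of unslimed cells containing the token induces a subdivision of $H$, with the token at $s$, the goals at $g_B$ and $g_R$, and the following parity property: every path from $s$ to a junction has even length if Blue owns the junction and odd length if Red does.

Such a position has the same winner as $H$. Indeed, each junction is reached on its owner's turn, entering a subdivided edge is legal exactly when the corresponding move in $H$ is legal, and the remaining moves along that edge are forced.

\begin{lemma}\label{lem:cardinal}
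One can construct in polynomial time a position on a cardinal board that realizes $H$ and satisfies (a) and (b) of Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
Add the edge $g_Rg_B$ and extend the graph to a maximal planar graph. Compute a visibility representation with $g_R$ lowest and $g_B$ highest, and erase the added edges.

We may assume that all vertices have different heights and all edges lie in different columns. To arrange this, multiply the coordinates by an even integer $M$ greater than twice the total number of vertices and edges, and extend every vertex segment by $M/2$ to the right. Then move the $j$th edge right by $j$ and the $j$th vertex up by $j$, keeping the edges attached.

Trim each vertex segment to the span of its edges. A leaf becomes a point. A junction has one edge at each end of its segment and one attached in between, and we regard the middle attachment point as the junction itself. Multiply all coordinates by $10$, and raise the segment of each junction owned by Red by $1$, again keeping its edges attached. Call the result the \emph{basic drawing}.

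Disjoint segments of this drawing are at least $9$ apart in some coordinate. Hence its lattice points induce a subdivision of $H$ under cardinal adjacency. The coordinate sum is even at $s$ and at Blue's junctions, and odd at Red's junctions. This gives the parity property.

Translate the drawing so that $g_R$ lies in row $0$ and all $x$-coordinates are at least $10$. Choose $n$ so that $n-1$ exceeds the largest coordinate by $10$. Prolong the edge at $g_R$ leftward along row $0$ to $(0,0)$. Prolong the edge at $g_B$ up to row $n-1$ and then rightward to $(n-1,n-1)$. Move the goals to these corners and slime every cell off the drawing.
\end{proof}

\section{Extension to Hexagonal and Eight-Directional Movement}

\subsection{The Hexagonal Board}

\begin{lemma}\label{lem:hex}
One can construct in polynomial time a position on a hexagonal board that realizes $H$ and satisfies (a) and (b).
\end{lemma}

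\begin{proof}
Start from the position of Lemma~\ref{lem:cardinal}. The extra directions $\pm(1,-1)$ create adjacencies only beside a cell $z$ where a horizontal and a vertical segment meet. They do so exactly when the drawing leaves $z$ both leftward and downward, or both rightward and upward. Only one vertical arm leaves $z$, so at most one case applies. Neither applies at the bends in rows $0$ and $n-1$.

In the first case, use coordinates relative to $z$. Slime $(-1,0)$ and $(-2,0)$, and reroute the left arm along
\[
(0,0),\ (-1,1),\ (-2,2),\ (-3,2),\ (-3,1),\ (-3,0).
\]
This is an induced path under hexagonal adjacency. None of its four new cells is adjacent to the downward arm, to the right arm if there is one, or to the cells $(x,0)$ with $x\le-4$. The unwanted adjacency disappears, and the arm becomes longer by exactly two moves, so all parities are preserved. In the second case, use the same path with all coordinates negated.

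Each change stays within distance $3$ of its cell $z$ in both coordinates. Different meeting cells, and disjoint segments, are at least $9$ apart in some coordinate. So the changes do not interfere with each other or with the rest of the drawing, and the margins keep them on the board.
\end{proof}

\subsection{The Eight-Directional Board}

To prevent diagonal shortcuts we rotate the drawing by 45 degrees, as Pham and Ferland do \cite{pham2026}. The new step is to show that all the slime can be laid down by a single legal trail.

\begin{lemma}\label{lem:king}
One can construct in polynomial time a position on an eight-directional board that realizes $H$ and satisfies (a), (b) and (c), together with the sequence of moves required in (c).
\end{lemma}

\begin{proof}
\emph{The position.} Take the basic drawing, prolong the edge at $s$ by two cells to the right, and move $s$ to the new end. Prolong the edges at $g_R$ and $g_B$ horizontally to the column of $s$. The lattice points still induce a subdivision of $H$ with the parity property, and the cell directly below $s$ is not among them.

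Let $K$ be the largest difference, in either coordinate, between $s$ and a cell of this drawing. Put $m=K+2$ and $n=4m$, and translate so that $s=(0,2m+1)$. Add two vertical tails that take $g_R$ down to $(0,0)$ and $g_B$ up to $(0,n-1)$. Let $S$ be the image of all these cells under
\[
\Phi(x,y)=(y+x,\ y-x).
\]
Since $\max(|y+x|,|y-x|)=|x|+|y|$, two images are adjacent in one of the eight directions exactly when the original cells are cardinally adjacent. The tails map to the main diagonal and end at the corners $(0,0)$ and $(n-1,n-1)$. All other cells of $S$ have both coordinates between $5$ and $n-3$. So, with the token at $\Phi(s)=(2m+1,2m+1)$ and all cells outside $S$ slimed, the position realizes $H$ and satisfies (a) and (b).

\emph{A cycle through the other cells.} For $1\le x\le n-1$ and $0\le j<2m$, call $\{(x,2j),(x,2j+1)\}$ a \emph{domino} of \emph{strip} $j$. Every cell of $S$ has an even coordinate sum, so every domino has a cell outside $S$. Moreover, each cell of a domino is adjacent to both cells of the next domino in its strip.

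Traverse the strips from bottom to top, going left to right when $j$ is even and right to left when $j$ is odd. Within each domino, visit the cells outside $S$ from bottom to top. The only cells of $S$ in columns $0$, $1$ and $n-1$ are $(0,0)$, $(1,1)$ and $(n-1,n-1)$. Hence each strip is joined to the next by one vertical step, and the traversal is a path from $(1,0)$ to $(1,n-1)$. Close it through $(0,n-1),(0,n-2),\dots,(0,1)$. We obtain a cycle through all cells outside $S$.

If the cycle has odd length, omit the corner $(n-1,0)$. The other cell of its domino remains, so we still have a cycle. The omitted corner has no neighbor in $S$. It will stay unslimed but isolated, which affects neither the game nor (b).

\emph{The moves.} The cell $(2m,2m)$ is the image of the cell below $s$, so it is not in $S$. Nor is $(2m,2m+1)$, whose coordinate sum is odd. These two cells form a domino and are thus consecutive on the cycle. Start the token at $(2m,2m)=(n/2,n/2)$, go around the cycle so that $(2m,2m+1)$ comes last, and then step to $\Phi(s)$.

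After each move, both goals are reachable along the rest of this walk and then through $S$. So all the moves are legal, and none ends the game. Their number is the length of the cycle, which is even, so Blue is to move in the final position.
\end{proof}

\section{Conclusion}

Under the reachability constraint, two goals in opposite corners suffice to make Slime Trail PSPACE-complete on the cardinal, hexagonal and eight-directional boards. This answers the one-goal question of \cite{ferland2017} and the first two open questions of \cite{pham2026}. Neither the number of goals nor the degree bound can be lowered: with a single goal on the board its owner wins whenever it is reachable, and with maximum degree two all moves after the first are forced.

\subsection{Future Work}

We leave two questions open.
\begin{enumerate}
\item Does hardness hold on the cardinal or hexagonal board for positions that arise from the empty board? Lemma~\ref{lem:king} depends on the trail crossing a diagonal corridor without blocking it, which is impossible on those boards.
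\item What is the complexity of the eight-directional game with one goal per player when the reachability constraint is dropped and a trapped player loses?
\end{enumerate}

\end{document}
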